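# Minimal and Definable Preference Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a language of preference formulas can express the minimal revisions of its own preference relations. The original and the revising relation are strict partial orders defined by equality and rational-order constraints, and they may conflict arbitrarily. Change is measured by inclusion of symmetric differences. We prove that a revision which is minimal among those definable with the given constants is minimal among *all* relations. This holds when the revision is required to be a strict partial order, a weak order or, if all attributes are rational, a total order. For these classes a minimal revision can be defined without new constants and, for a fixed schema, computed in polynomial time. Closure fails if the revision is required to be a semiorder, an interval order, or an order of dimension at most $d\ge2$. For weak and total orders it also fails in the language of linear constraints.

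## 1 Introduction

A *preference query* asks a database for its best tuples according to a binary preference relation. In the framework of [Chomicki, 2003], this relation is typically infinite and is given by a formula. When the user changes her mind, the revised relation goes back to the query processor, so it needs a formula too.

Chomicki and Song [2005] compare revisions by their symmetric difference with the original relation. The revisions they construct retain every old preference that the new ones do not directly contradict. This is not always possible.

**Example 1.** Over the schema $Car(Make,Year)$, a user prefers recent cars:
$$(m,y)\succ(m',y')\ \equiv\ y>y'.$$
She then starts collecting old VWs:
$$(m,y)\succ_0(m',y')\ \equiv\ m=m'=\text{VW}\wedge y<y'.$$
Now
$$(\text{VW},1970)\succ_0(\text{VW},1990)\succ(\text{Kia},1980)\succ(\text{VW},1970).$$
Neither old preference in this cycle is directly contradicted, yet one of them has to go. Chomicki and Song call this a *hidden conflict*.

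In such a situation there is no least revision, but there are *minimal* ones, by Zorn's lemma. That argument does not provide a formula. We therefore ask:

> *Is the language of preference formulas closed under minimal revision?*

Only finitely many relations are definable with a given finite set of constants, so one can pick a revision that is minimal among those. The difficulty is that some other relation might be closer still. It could restore a single old preference where a formula with those constants would have to restore infinitely many at once.

Our main result is that this never happens when the inputs are strict partial orders defined by equality and rational-order constraints, and the revision must be a strict partial order, a weak order or (over rational attributes) a total order. No compatibility assumption is needed. For strict partial orders the proof rests on an explicit first-order operator. For the other two classes it rests on a strengthening of the definable order extension theorem for $(\mathbb Q,<)$: a definable partial order that is not total has at least *two* linear extensions definable with the same constants.

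The result depends on both the class of orders and the language. It fails for semiorders and interval orders, although these lie between weak orders and strict partial orders. For weak and total orders it fails once linear constraints such as $x>y+1$ are allowed.

## 2 Basic notions

### 2.1 Preference relations

A schema has $k$ attributes. Each ranges over the rationals $\mathbb Q$ or over an infinite set $\mathcal D$ of uninterpreted constants. Let $U$ be the set of all tuples. A *preference relation* is a subset of $U^2$.

A *strict partial order* (SPO) is an irreflexive transitive relation. It is a *weak order* if its complement is also transitive, and a *total order* if it compares any two distinct elements. A *linear extension* of a relation is a total order containing it.

We write $x\succeq y$ for "$x\succ y$ or $x=y$", $TC$ for transitive closure, and $\mathrm{id}$ for the identity relation. The *prioritized composition* ${\succ_0}\rhd{\succ}$ consists of $\succ_0$ and those pairs of $\succ$ that $\succ_0$ leaves incomparable.

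### 2.2 Definability

An *intrinsic preference formula* (ipf) is a Boolean combination of equalities between $\mathcal D$-variables or constants and comparisons between $\mathbb Q$-variables or constants. Quantifiers would add no expressive power. For a finite set $C$ of constants, a relation is *$C$-definable* if it is defined by an ipf with constants in $C$.

Let $H$ be the group of permutations of $\mathcal D$ fixing each element of $C\cap\mathcal D$. Let $G_C$ be the group of increasing bijections of $\mathbb Q$ fixing each element of $C\cap\mathbb Q$. The orbits of $H\times G_C$ on $U^m$ are called *cells*. A cell is specified by the equalities and comparisons among $mk$ values and the constants, so there are at most $(2|C|+2mk)^{mk}$ cells.

A relation is $C$-definable iff it is a union of cells, that is, iff it is invariant under $H\times G_C$. In particular, first-order operations and transitive closure preserve $C$-definability.

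Write $x\approx y$ if $y=\sigma x$ for some $\sigma\in H$. We can always choose $\sigma$ of finite order. Hence *every $C$-definable SPO is disjoint from $\approx$*, since $x\succ\sigma x$ would give a cycle $x\succ\sigma x\succ\sigma^2x\succ\cdots\succ x$. So a schema with a $\mathcal D$-attribute has no definable total order. Whenever we discuss total revisions, all attributes are assumed to be rational.

### 2.3 Preference revision

From now on the *original* relation $\succ$ and the *revising* relation $\succ_0$ are SPOs, and $\mathcal K$ is a class of SPOs. Symmetric difference is written $\ominus$.

**Definition 2.1.** A *$\mathcal K$-revision* of $\succ$ with $\succ_0$ is a relation $R\in\mathcal K$ on $U$ that contains $\succ_0$. A revision $R'$ is *at least as close* as $R$ if $R'\ominus{\succ}\subseteq R\ominus{\succ}$. A $\mathcal K$-revision is *minimal* if no other $\mathcal K$-revision is at least as close. It is *least* if it is at least as close as every $\mathcal K$-revision.

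This is the closeness order of [Chomicki and Song, 2005]. Their refinements and overriding revisions both contain $\succ_0$, and we keep only that requirement. Minimality always refers to all relations in $\mathcal K$, definable or not, unless we say otherwise.

**Definition 2.2.** A *specification* is a pair $(A,B)$ of relations, the required and the forbidden preferences. A *$\mathcal K$-solution* is a relation in $\mathcal K$ that contains $A$ and is disjoint from $B$.

## 3 Preservation of definability

This section proves the following theorem.

**Theorem 3.1.** *Let $\succ$ and $\succ_0$ be $C$-definable SPOs. Let $\mathcal K$ be the class of SPOs, the class of weak orders or, if all attributes are rational, the class of total orders. Then $C$-definable $\mathcal K$-revisions of $\succ$ with $\succ_0$ exist, and each one that is minimal among them is a minimal $\mathcal K$-revision.*

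Since there are finitely many $C$-definable relations, it follows that some minimal $\mathcal K$-revision is $C$-definable.

### 3.1 General properties

For a revision $R$, put
$$A_R={\succ_0}\cup(R\cap{\succ}),\qquad B_R=U^2-(R\cup{\succ}).$$

**Lemma 3.1.** *The $\mathcal K$-revisions at least as close as $R$ are exactly the $\mathcal K$-solutions of $(A_R,B_R)$.*

*Proof.* The inclusion $R'\ominus{\succ}\subseteq R\ominus{\succ}$ is equivalent to $R\cap{\succ}\subseteq R'\subseteq R\cup{\succ}$. ∎

Our task is thus to show that if $R$ is the only $C$-definable solution of $(A_R,B_R)$, then it is the only solution. The next proposition explains why we consider minimal revisions rather than least ones.

**Proposition 3.1.** *Suppose $\mathcal K$ contains all total orders.*

1. *A least $\mathcal K$-revision exists iff ${\succ_0}\rhd{\succ}\in\mathcal K$.*
2. *If membership in $\mathcal K$ is determined by finite suborders, then a minimal $\mathcal K$-revision exists.*

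*Proof.* (1) All revisions agree on the pairs that $\succ_0$ compares. On every other pair, ${\succ_0}\rhd{\succ}$ agrees with $\succ$, so it is least if it belongs to $\mathcal K$. Conversely, let $x\neq y$ be incomparable in $\succ_0$. By Szpilrajn's theorem [1930], some linear extension of $\succ_0$ contains $(x,y)$ and another omits it. One of them agrees with $\succ$ on $(x,y)$, so a least revision must do so too. It therefore equals ${\succ_0}\rhd{\succ}$.

(2) Revisions exist by Szpilrajn's theorem. Given a nonempty chain of revisions $R_i$ in the closeness order, consider ${\succ}\ominus\bigcap_i(R_i\ominus{\succ})$. On each finite set it coincides with some $R_i$, so it is a $\mathcal K$-revision. It is at least as close as every $R_i$, and Zorn's lemma applies. ∎

### 3.2 Strict partial orders

We keep an old preference when all its consequences under $\succ_0$ already occur in one of the two relations.

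**Definition 3.1.** The relation ${\succ_0}\star{\succ}$ consists of the pairs $(x,y)$ such that
$$\forall x',y'.\ \ (x'\succeq_0x\ \wedge\ y\succeq_0y')\ \Rightarrow\ (x'\succ_0y'\ \vee\ x'\succ y').$$

**Theorem 3.2.** *For arbitrary SPOs $\succ$ and $\succ_0$, the relation ${\succ_0}\star{\succ}$ is the greatest SPO that contains $\succ_0$ and is contained in ${\succ_0}\cup{\succ}$. It is a minimal SPO revision of $\succ$ with $\succ_0$.*

*Proof.* Let $R={\succ_0}\star{\succ}$ and $E={\succ_0}\cup{\succ}$. Clearly ${\succ_0}\subseteq R\subseteq E$, so $R$ is irreflexive.

Suppose $x\,R\,y\,R\,z$, and let $x'\succeq_0x$ and $z\succeq_0z'$. Both $(x',y)$ and $(y,z')$ lie in $E$. We show that $(x',z')\in E$.

- If $x'\succ_0y$, this follows from $y\,R\,z$.
- If $y\succ_0z'$, it follows from $x\,R\,y$.
- Otherwise $x'\succ y\succ z'$, so $x'\succ z'$.

Thus $R$ is transitive. In any transitive relation between $\succ_0$ and $E$, every pair satisfies Definition 3.1, so $R$ is greatest.

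Finally, $A_R=R$ and $R\cup{\succ}=E$. By Lemma 3.1, a revision at least as close as $R$ lies between $R$ and $E$, and hence equals $R$. ∎

*Proof of Theorem 3.1 for SPOs.* The relation $\succ_0$ is itself a $C$-definable revision. Let $R$ be minimal among such revisions, and put $T=TC(A_R)\subseteq R$. The SPO $T\star{\succ}$ is $C$-definable, contains $A_R$, and is contained in $R\cup{\succ}$. By Lemma 3.1 it equals $R$. So, by Theorem 3.2, $R$ is a minimal revision of $\succ$ with $T$. Every SPO solution of $(A_R,B_R)$ contains $T$ and is at least as close as $R$, so it equals $R$. ∎

**Example 2.** In Example 1, the relation ${\succ_0}\star{\succ}$ is defined by
$$(m=m'=\text{VW}\wedge y<y')\ \vee\ (m\ne\text{VW}\wedge m'\ne\text{VW}\wedge y>y').$$
It stops comparing VWs with other cars, so it is not a weak order. Putting all VWs above all other cars, or all of them below, extends it to two minimal weak order revisions.

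### 3.3 Total orders

Here $C\subset\mathbb Q$. The points of $C$ divide $\mathbb Q$ into open intervals, called *gaps*. The group $G_C$ is the direct product of the groups $\mathrm{Aut}(I)$ of increasing bijections of the gaps $I$. We use three standard facts.

- Every finite increasing partial map of a gap $I$ to itself extends to an element of $\mathrm{Aut}(I)$.
- Every element of $G_C$ extends to an increasing homeomorphism of $\mathbb R$.
- For finite $F\subset\mathbb Q$, the reals fixed by all of $G_{C\cup F}$ are exactly the points of $C\cup F$.

A *barrier* of a set $S\subseteq G_C$ is a pair $(a,\varepsilon)$, with $a\in\mathbb Q-C$ and $\varepsilon=\pm1$, such that $\varepsilon(s(a)-a)\ge0$ for all $s\in S$.

**Lemma 3.2.** *Let $S\subseteq G_C$ be closed under composition and contain $G_{C\cup F}$ for some finite $F$.*

1. *If $S$ has no barrier, then $S=G_C$.*
2. *If $(a,\varepsilon)$ is its only barrier, then $S$ contains every $g\in G_C$ with $\varepsilon(g(a)-a)>0$.*

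*Proof.* Enlarge $F$ so that it meets every gap. Identify $\mathrm{Aut}(I)$ with the normal subgroup of $G_C$ acting trivially outside $I$. Let $V_I=\mathrm{Aut}(I)\cap G_{C\cup F}\subseteq S$, and let $S_I$ be the set of restrictions to $I$ of members of $S$. When $I$ is fixed, $l$ and $r$ denote the least and greatest points of $F\cap I$.

*Step 1: locating barriers.* Let $q\in I$ and $\xi=\sup\{s(q):s\in S\}$. Suppose $\xi$ is not the upper end of $I$. Closure under composition gives $s(\xi)\le\xi$ for all $s\in S$. Applying this to the members of $G_{C\cup F}$ and their inverses shows that they fix $\xi$. So $\xi\in F$, and $(\xi,-1)$ is a barrier.

Symmetrically, $\inf\{s(q):s\in S\}$ is the lower end of $I$ or the location of a barrier of sign $+1$.

*Step 2: jumps.* Call $f\in\mathrm{Aut}(I)$ a *right jump* if $f(l)>r$, and a *left jump* if $f(r)<l$. If $f$ and $f'$ are right jumps, some $v\in V_I$ makes $vf$ agree with $f'$ on $F\cap I$. Hence $f'\in V_IfV_I$. The same holds for left jumps.

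Moreover, every $f\in\mathrm{Aut}(I)$ is a product of a right jump and a left jump. Indeed, choose $j$ with $j(l)>\max(r,f(r))$ and write $f=j\,(j^{-1}f)$.

*Step 3: gaps without barriers.* If $I$ contains no barrier, Step 1 gives $s,t\in S$ that restrict to a right and a left jump of $I$. By Step 2, the subset $V_IsV_ItV_I$ of $S$ is the entire coset $\mathrm{Aut}(I)\,st$.

Multiplying these cosets over all gaps without barriers, we find that $S$ contains a coset $Nh$, where $N$ is the product of the corresponding groups $\mathrm{Aut}(I)$. If there are no such gaps, take $N$ trivial and $h$ the identity. In case (1) we have $N=G_C$, which proves (1).

*Step 4: the gap of the barrier.* In case (2), reflect $\mathbb Q$ if necessary so that $\varepsilon=+1$. Let $I$ be the gap containing $a$. We claim that $S_I$ contains every $f\in\mathrm{Aut}(I)$ with $f(a)>a$.

There is no barrier of sign $-1$, so $S_I$ contains a right jump, and therefore all right jumps. Apply Step 1 to $S$ and to $S^{-1}$, whose only barrier is $(a,-1)$. This gives
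$$\inf_{s\in S}s(r)\le a\le\sup_{t\in S}t^{-1}(l).$$
Choose a rational $c$ with $a<c<f(a)$, so that $f^{-1}(c)<a$. There are $s,t\in S_I$ with $s(r)<c$ and $t^{-1}(l)>f^{-1}(c)$. Then $j=s^{-1}ft^{-1}$ satisfies $j(l)>s^{-1}(c)>r$. Thus $j\in S_I$, and $f=sjt\in S_I$.

*Step 5: combining the gaps.* Let $g\in G_C$ with $g(a)>a$. We have $g^{-1}(a)<a$ and $h^{-1}(a)\le a$. So there is $u\in\mathrm{Aut}(I)$ with
$$u(g^{-1}(a))<h^{-1}(a),\qquad u(a)>a.$$
The map $w=gu^{-1}h^{-1}$ on $I$ satisfies $w(a)>a$. By Step 4, $u$ and $w$ are restrictions of some $\tilde u,\tilde w\in S$. Hence $S$ contains $\tilde wNh\tilde u=N\tilde wh\tilde u$. The group $N$ now consists of all maps acting trivially on $I$, and $whu=g$ on $I$. So this coset contains $g$. ∎

The induction below passes to subsets of $U$, and Section 3.4 needs quotients. The following notion covers both.

**Definition 3.2.** A *$C$-space* is a set $X$ with an action of $G_C$ such that each element is fixed by $G_{C\cup F}$ for some finite $F$, and $X^2$ has finitely many orbits. The number of those orbits is the *rank* of $X$.

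Let $>_T$ be an invariant SPO on $X$.

- A *cut* is an invariant, upward closed set $Y$ with $\emptyset\ne Y\ne X$.
- A *score* is a pair $(\pi,\varepsilon)$, where $\varepsilon=\pm1$ and $\pi$ maps $X$ into a gap, such that $\pi(gx)=g(\pi(x))$ for all $g\in G_C$, and $x>_Ty$ implies $\varepsilon\pi(x)\ge\varepsilon\pi(y)$.

**Lemma 3.3.** *Suppose $|X|\ge2$ and $>_T$ has no cut. Then it has a score. If $(\pi,\varepsilon)$ is its only score, then $\varepsilon\pi(x)>\varepsilon\pi(y)$ implies $x>_Ty$.*

*Proof.* Fix $x_0\in X$. As there is no cut, the upward and the downward closure of the orbit of $x_0$ both equal $X$. So every $x$ satisfies $gx_0\le_Tx\le_Thx_0$ for some $g,h\in G_C$.

The set $S=\{g:gx_0\ge_Tx_0\}$ satisfies the hypotheses of Lemma 3.2, and
$$gx_0\le_Thx_0\iff g^{-1}h\in S.$$
If $S=G_C$, then $x_0$ is fixed by $G_C$, and $X=\{x_0\}$. Hence $S$ has a barrier $(a,\varepsilon)$. We treat $\varepsilon=+1$, the other case being its mirror image.

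Now $gx_0\le_Thx_0$ implies $g(a)\le h(a)$. Therefore
$$\pi^-(x)=\sup\{g(a):gx_0\le_Tx\},\qquad \pi^+(x)=\inf\{h(a):x\le_Thx_0\}$$
are real numbers lying strictly between the ends of the gap of $a$. Both maps are monotone, commute with $G_C$, and send $x_0$ to $a$. A group $G_{C\cup F}$ that fixes $x$ also fixes $\pi^\pm(x)$, so these values are rational. Thus $(\pi^-,\varepsilon)$ and $(\pi^+,\varepsilon)$ are scores. Distinct barriers give distinct scores, as their signs or their values at $x_0$ differ.

Suppose there is only one score. Then $(a,\varepsilon)$ is the only barrier, and $\pi^-=\pi^+=\pi$. If $\pi(x)>\pi(y)$, there are $g,h$ with $gx_0\le_Tx$, $y\le_Thx_0$ and $g(a)>h(a)$. Lemma 3.2(2) gives $h^{-1}g\in S$. Hence $y\le_Thx_0\le_Tgx_0\le_Tx$, and $x\ne y$. ∎

A cut or a score divides $X$ into totally ordered *blocks*. For a cut, the blocks are $Y$ and $Z=X-Y$, with $Y$ above $Z$. For a score, they are the fibers $\pi^{-1}(q)$, ordered by $\varepsilon q$. In either case, no element is preferred to an element of a higher block.

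Each block is a space of smaller rank. For $Y$ and $Z$ this is clear. The fiber $\pi^{-1}(q)$ is a $(C\cup\{q\})$-space. Two of its pairs in the same $G_C$-orbit are also in the same $G_{C\cup\{q\}}$-orbit, while pairs from different fibers form additional orbits of $X^2$.

Finally, $G_C$ permutes the fibers transitively. So a $G_{C\cup\{q\}}$-invariant relation on one fiber can be transported to all fibers in exactly one $G_C$-invariant way.

**Theorem 3.3.** *Every invariant SPO on a $C$-space has an invariant linear extension. If it has only one, it is a total order.*

*Proof.* We use induction on the rank, for all $C$ at once. The case $|X|\le1$ is trivial. Otherwise, divide $X$ into blocks using a cut or, if there is none, a score.

By induction, the order on each block has an invariant linear extension. For a score, choose it on one fiber and transport it. Combining these with the order of the blocks gives an invariant linear extension of $>_T$.

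Suppose this extension is unique. Then the choices within the blocks were unique, so each block is totally ordered by $>_T$, by induction. It remains to compare different blocks.

*Case of a cut.* Add to $>_T$ all pairs $(z,y)\in Z\times Y$ with $y\not>_Tz$. The result is an invariant tournament. A cycle of length three would consist of one added pair $(z,y)$ and a $>_T$-path from $y$ to $z$, which is impossible. So the tournament is a linear extension. By uniqueness it puts $Y$ above $Z$, and hence no pair was added.

*Case of no cut.* Suppose there are distinct scores $(\pi,\varepsilon)$ and $(\pi',\varepsilon')$. Choose $x$ with $(\pi(x),\varepsilon)\ne(\pi'(x),\varepsilon')$. Some $g\in G_C$ moves $\pi(x)$ in the direction $\varepsilon$ and moves $\pi'(x)$ in the direction $-\varepsilon'$. The extensions built from the two scores then order $x$ and $gx$ differently, a contradiction. So the score is unique, and Lemma 3.3 compares any two elements of different fibers. ∎

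*Proof of Theorem 3.1 for total orders.* The set $U$ is a $C$-space, and its invariant relations are the $C$-definable ones. Theorem 3.3 gives a $C$-definable linear extension of $\succ_0$.

Let $R$ be minimal among these. The total solutions of $(A_R,B_R)$ are the linear extensions of
$$T=TC\big(A_R\cup(B_R^{-1}-\mathrm{id})\big).$$
This is a $C$-definable SPO contained in $R$, and $R$ is its only $C$-definable linear extension. By Theorem 3.3, $T=R$. So there is no other solution. ∎

### 3.4 Weak orders

A weak order may also get closer to $\succ$ by declaring tuples indifferent. We show that if this is possible at all, it is possible invariantly.

**Lemma 3.4.** *Let $>_T$ be an invariant total order on a $C$-space, and let $A\subseteq{>_T}$ be invariant. Call a pair $x>_Ty$* free *if there is no $(u,v)\in A$ with $x\ge_Tu>_Tv\ge_Ty$. If there is a free pair, then there is an invariant weak order $R$ with $A\subseteq R\subsetneq{>_T}$.*

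*Proof.* Use induction on the rank, and divide the space into blocks as before. The blocks are now intervals of $>_T$.

If some block contains a free pair, apply the induction hypothesis to that block, transporting the result in the case of fibers. Keep the rest of the order.

Otherwise, take a free pair $x>_Ty$. Every pair in the interval $[y,x]$ is free, so this interval meets each block in at most one element.

- For a cut, $x$ must be the least element of $Y$ and $y$ the greatest element of $Z$. Both are fixed by $G_C$. Delete the single pair $(x,y)$.
- For a score, the interval contains an entire fiber, so all fibers are singletons. Then $G_C$ is transitive on the pairs of $>_T$. Since $(x,y)\notin A$, we have $A=\emptyset$. Take $R=\emptyset$. ∎

We now allow attributes of both kinds.

**Theorem 3.4.** *Let $A$ and $B$ be $C$-definable relations on $U$, and let $W=TC(A\cup B^{-1})\cup\mathrm{id}$.*

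1. *The specification $(A,B)$ has a weak order solution iff $A\cap W^{-1}=\emptyset$. In that case it has a $C$-definable one.*
2. *If ${\approx}\subseteq B$ and there is exactly one $C$-definable weak order solution, then there is no other weak order solution.*

*Proof.* For a weak order solution $R$, the relation $\{(x,y):(y,x)\notin R\}$ is reflexive and transitive, and it contains $A\cup B^{-1}$. So it contains $W$. Thus $R\cap W^{-1}=\emptyset$, and the condition in (1) is necessary. Assume from now on that it holds.

*Reduction to ${\approx}\subseteq B$.* We check that adding $\approx$ to $B$ preserves the condition. Since $W$ is $H$-invariant, a violation would give $(x,y)\in A$ and $y\,W\,\sigma x$ for some $\sigma\in H$. We can choose $\sigma$ of finite order $n$. Then
$$y\ W\ \sigma x\ W\ \sigma y\ W\ \sigma^2x\ W\cdots W\ \sigma^nx=x,$$
contradicting $A\cap W^{-1}=\emptyset$. So we may assume ${\approx}\subseteq B$ in (1) as well as in (2).

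*Passing to a quotient.* Let $X=U/(W\cap W^{-1})$. The group $H$ acts trivially on $X$, so $X$ is a $(C\cap\mathbb Q)$-space. The relation $W$ induces an invariant SPO $>_T$ on $X$, and the image $\bar A$ of $A$ is contained in $>_T$.

Every solution is indifferent within each class of $W\cap W^{-1}$. The solutions therefore correspond exactly to the weak orders on $X$ that contain $\bar A$ and reverse no pair of $>_T$. The $C$-definable solutions correspond to the invariant ones. Every linear extension of $>_T$ is such a weak order, so Theorem 3.3 proves (1).

*Uniqueness.* Under the hypothesis of (2), Theorem 3.3 shows that $>_T$ is total. It is then the unique invariant solution. Any other solution $R$ satisfies $\bar A\subseteq R\subsetneq{>_T}$.

Take $x>_Ty$ with $(x,y)\notin R$. This pair is free for $\bar A$. Indeed, if $(u,v)\in\bar A$ and $x\ge_Tu>_Tv\ge_Ty$, then $R$ contains none of $(u,x)$, $(x,y)$, $(y,v)$. As $R$ is a weak order, it does not contain $(u,v)$, a contradiction. Lemma 3.4 now gives a second invariant solution, which is impossible. ∎

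*Proof of Theorem 3.1 for weak orders.* Theorem 3.4(1), applied to $({\succ_0},\emptyset)$, gives a $C$-definable revision. Let $R$ be minimal among these. Both $R$ and $\succ$ are $C$-definable SPOs, so ${\approx}\subseteq B_R$. Apply Theorem 3.4(2) and Lemma 3.1. ∎

## 4 Computing and checking minimal revisions

For the three classes of Theorem 3.1, solvability of a $C$-definable specification $(A,B)$ can be tested with one transitive closure.

| Class | A solution exists iff |
|---|---|
| SPOs | $TC(A)$ is irreflexive and disjoint from $B$ |
| weak orders | $A\cap W^{-1}=\emptyset$, with $W$ as in Theorem 3.4 |
| total orders | $TC(A\cup(B^{-1}-\mathrm{id}))$ is irreflexive |

In each case, a solvable specification has a $C$-definable solution. For SPOs take $TC(A)$, and for the other classes use Theorems 3.4 and 3.3. This leads to the following procedure.

1. Start with $(A,B)=({\succ_0},\emptyset)$, and list the cells of $U^2$ in any order.
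2. For each cell in turn, add it to $A$ if it is contained in $\succ$, and to $B$ otherwise. If the specification becomes unsolvable, undo the addition and *reject* the cell.
3. Return ${\succ}\ominus\Delta$, where $\Delta$ is the union of the rejected cells.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, the procedure returns a $C$-definable minimal $\mathcal K$-revision. Every such revision is returned for some ordering of the cells. The running time is polynomial in the length of the input ipfs and in $(2|C|+6k)^{3k}$.*

*Proof.* Let $R$ be any $C$-definable solution of the final specification. It agrees with $\succ$ on the accepted cells. If it agreed with $\succ$ on a rejected cell, it would solve the specification that caused the rejection. Being a union of cells, $R$ therefore disagrees with $\succ$ throughout $\Delta$. So $R$ is the output.

Any $C$-definable revision at least as close as $R$ also solves the final specification, and hence equals $R$. By Theorem 3.1, $R$ is minimal.

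Given a $C$-definable minimal revision, list first the cells on which it agrees with $\succ$. All of them are accepted. The output is then at least as close as the given revision, so the two coincide.

For the time bound, represent relations as sets of cells. A composition is computed by scanning the cells of $U^3$. A transitive closure takes at most as many compositions as there are cells of $U^2$. ∎

For a fixed schema, with $C$ the set of constants in the input, this is polynomial time. The procedure also *checks* whether a revision given by an ipf is minimal. Include its constants in $C$, list first the cells on which it agrees with $\succ$, and compare it with the output.

Revision can also be iterated without uncontrolled growth of formulas. Each result is a union of at most $(2|C|+4k)^{2k}$ cells, where $C$ is the set of constants used so far, however many revisions have been made.

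## 5 Limits of definability

### 5.1 Other order axioms

An *interval order* is an SPO with no suborder $2+2$, that is, two mutually incomparable two-element chains. A *semiorder* also has no suborder $3+1$. An SPO has *dimension at most $d$* if it is an intersection of $d$ total orders. These classes contain all total orders and are determined by finite suborders (for dimension, by compactness). So minimal revisions exist by Proposition 3.1.

**Theorem 5.1.** *Let $\mathcal K$ be the class of semiorders, of interval orders, or of SPOs of dimension at most $d$, where $d\ge2$. Over three rational attributes there is an SPO $\succ_0$, defined by an ipf without constants, such that no minimal $\mathcal K$-revision of the empty relation with $\succ_0$ is definable by an ipf, whatever constants are used.*

*Proof.* For $c<a$, put $t_c(a)=(c,c,a)$ and $b_c(a)=(c,a,c)$. Let $X_c$ consist of these tuples for fixed $c$. The relation $\succ_0$ puts $X_c$ above $X_{c'}$ whenever $c>c'$, and puts every $X_c$ above all remaining tuples. Within $X_c$, its only pairs are
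$$t_c(a)\succ_0b_c(a')\qquad(a\ne a').$$

The order $(X_c,\succ_0)$ is not in $\mathcal K$. It contains $2+2$. It also has infinite dimension, because a linear extension can put $b_c(a)$ above $t_c(a)$ for at most one $a$.

Let $R$ be a $C$-definable $\mathcal K$-revision, and take $c$ larger than all members of $C$. By invariance, $R$ contains $(t_c(a),b_c(a))$ either for all $a>c$ or for none.

Suppose it is for none. A preference between two of the $t_c(a)$, or between two of the $b_c(a)$, would produce such a pair by transitivity. A preference of some $b_c(a)$ over some $t_c(a')$ would produce a preference between two of the $t_c(a)$. So $R$ coincides with $\succ_0$ on $X_c$, contradicting $R\in\mathcal K$.

Thus $R$ puts every $t_c(a)$ above every $b_c(a')$. Let $t=t_c(c+1)$ and $b=b_c(c+1)$. Replace $R$ on $X_c$ by the order consisting of all pairs $(t_c(a),b_c(a'))$ except $(t,b)$.

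This order is a semiorder, since it has two levels and only one pair between them is missing. It also has dimension two. To see this, let $L$ and $M$ list the remaining $t_c(a)$ and the remaining $b_c(a)$, respectively, in some total order. Then intersect the total orders
$$L,\ b,\ t,\ M\qquad\text{and}\qquad t,\ L^{\rm rev},\ M^{\rm rev},\ b,$$
each written from best to worst.

Every tuple outside $X_c$ is above all of $X_c$ or below all of it. The class $\mathcal K$ is closed under taking suborders and under stacking one order on top of another. So the modified relation is in $\mathcal K$. It contains $\succ_0$ and is properly contained in $R$. Hence $R$ is not minimal. ∎

### 5.2 Linear constraints

**Theorem 5.2.** *Over one rational attribute, let*
$$x\succ y\ \equiv\ x<y,\qquad\qquad x\succ_0y\ \equiv\ x>y+1.$$
*No minimal weak order revision and no minimal total revision of $\succ$ with $\succ_0$ is definable by a Boolean combination of linear inequalities.*

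*Proof.* Let $R\supseteq{\succ_0}$ be a weak order defined in this way. On the strip $|x-y|\le1$, an inequality whose boundary is not parallel to the diagonal has a constant truth value for large $x,y$. Outside the strip, $R$ is determined by $\succ_0$. So there is a rational $m$ such that, for $x,y>m$, the truth of $x\,R\,y$ depends only on $x-y$.

Suppose it is false for some difference $\delta>0$. The complement of $R$ is transitive, so it is false for every difference $n\delta$. This contradicts ${\succ_0}\subseteq R$. Hence $R$ coincides with $>$ on $(m,\infty)$.

The interval $J=[m+2,m+3]$ contains no pair of $\succ_0$. In $R$, every other element is above all of $J$ or below all of $J$. Reversing $R$ on $J$ therefore gives a strictly closer weak order revision, which is total if $R$ is. ∎

Linear constraints admit quantifier elimination. Consequently, no first-order formula in $\succ$ and $\succ_0$ defines a minimal weak order revision for all pairs of SPOs. This contrasts with Theorem 3.2, which gives a definable minimal SPO revision in every language closed under first-order operations.

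## 6 Related work

[Chomicki and Song, 2005] introduces the framework and the closeness order. It shows that $TC({\succ_0}\rhd{\succ})$ is an SPO when there are no hidden conflicts and $\succ_0$ has the single-chain property. [Chomicki, 2007] extends this to interval orders $\succ_0$, and also studies weak order extensions of SPOs. Whenever $TC({\succ_0}\rhd{\succ})$ is an SPO, it is a minimal SPO revision in our sense, by Lemma 3.1. Theorem 3.1 also covers the cases in which it is not an SPO.

[Mindolin and Chomicki, 2011] studies minimal *contraction* in the same formula language. There preferences are only removed, the result is an SPO, and the construction for infinite relations assumes a stratifiability condition. [Haret and Wallner, 2022] gives postulates for revising a finite chain with an SPO. Its operators add old comparisons greedily along a ranking, and our procedure follows the same pattern. Our contribution to that pattern is the proof that deciding whole infinite cells at a time preserves minimality. A deletion rule resembling Definition 3.1 is used in [Chatel et al., 2019] to construct meets in a lattice of integer posets.

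The existence part of Theorem 3.3 is not new. Definable partial orders in o-minimal structures have definable linear extensions, by [Macpherson and Steinhorn, 1997] in dimension one and [Ramakrishnan and Steinhorn, 2014] in general. The invariant version also follows from the extreme amenability of $\mathrm{Aut}(\mathbb Q,<)$ [Pestov, 1998]. These results do not say how close the extension can be to a second order. For that we need the uniqueness part of Theorem 3.3, which to our knowledge is new. Theorem 5.2 shows that minimal definable extensions need not exist in o-minimal structures in general.

Our decomposition into blocks is related to the lexicographic description of definable linear orders [Onshuus and Steinhorn, 2009]. It also resembles the construction of ranking functions for monotonicity constraints [Ben-Amram, 2010], whose thread preservers play a role similar to barriers. Computing with cells is a standard technique of constraint databases [Kanellakis et al., 1995].

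## 7 Conclusions and future work

Equality and rational-order formulas can express a minimal revision of any SPO they define with any other, whether the result must be an SPO, a weak order or, over rational attributes, a total order. No conflicts have to be excluded and no constants have to be added. Natural changes to the order axioms or to the language destroy this property.

We have not classified all classes of orders for which closure holds; series-parallel orders are a natural next case. The revising relation in Theorem 5.1 is not in $\mathcal K$, and we do not know whether closure fails when both inputs are interval orders. The exact complexity of checking minimality when the schema is part of the input also remains to be determined.

## References

[Ben-Amram, 2010] A. M. Ben-Amram. Size-change termination, monotonicity constraints and ranking functions. *Logical Methods in Computer Science*, 6(3), 2010.

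[Chatel et al., 2019] G. Chatel, V. Pilaud, and V. Pons. The weak order on integer posets. *Algebraic Combinatorics*, 2(1), 2019.

[Chomicki, 2003] J. Chomicki. Preference formulas in relational queries. *ACM Transactions on Database Systems*, 28(4), 2003.

[Chomicki, 2007] J. Chomicki. Database querying under changing preferences. *Annals of Mathematics and Artificial Intelligence*, 50, 2007. arXiv:cs/0607013.

[Chomicki and Song, 2005] J. Chomicki and J. Song. Monotonic and nonmonotonic preference revision. arXiv:cs/0503092, 2005.

[Haret and Wallner, 2022] A. Haret and J. P. Wallner. An axiomatic approach to revising preferences. In *AAAI*, 2022. See also arXiv:2112.14243.

[Kanellakis et al., 1995] P. C. Kanellakis, G. M. Kuper, and P. Z. Revesz. Constraint query languages. *Journal of Computer and System Sciences*, 51(1), 1995.

[Macpherson and Steinhorn, 1997] D. Macpherson and C. Steinhorn. Extending partial orders on o-minimal structures to definable total orders. *Mathematical Logic Quarterly*, 43, 1997.

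[Mindolin and Chomicki, 2011] D. Mindolin and J. Chomicki. Contracting preference relations for database applications. *Artificial Intelligence*, 175, 2011. arXiv:0903.1878.

[Onshuus and Steinhorn, 2009] A. Onshuus and C. Steinhorn. On linearly ordered structures of finite rank. *Journal of Mathematical Logic*, 9(2), 2009.

[Pestov, 1998] V. G. Pestov. On free actions, minimal flows, and a problem by Ellis. *Transactions of the American Mathematical Society*, 350, 1998.

[Ramakrishnan and Steinhorn, 2014] J. Ramakrishnan and C. Steinhorn. Definably extending partial orders in totally ordered structures. *Mathematical Logic Quarterly*, 60(3), 2014.

[Szpilrajn, 1930] E. Szpilrajn. Sur l'extension de l'ordre partiel. *Fundamenta Mathematicae*, 16, 1930.
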